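# Sharp kernel smoothness thresholds for data-driven MPC with input/output models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control (MPC) without terminal conditions whose model is a kernel interpolant of exact input/output data containing the equilibrium. Exponential stability is known for kernels of Sobolev order $s>d/2+1$, where $d$ is the number of regressors. We show that this order cannot be lowered. For a single input, any $s\in(d/2,d/2+1]$ and any gain $\Theta$, some kernel of order $s$ forces the MPC law to be $\Theta x+o(\|x\|)$. This holds for every nonzero analytic plant, almost every data set, and all horizons and weights, and it can destabilize a stable linear plant. For Matérn kernels, the same effect occurs if $s<(d+1)/2$, with a gain fixed by the length scales. This second threshold is also sharp: for $s\ge(d+1)/2$, long horizons and dense data exponentially stabilize every sufficiently smooth, cost controllable plant on a compact convex domain with strictly invariant output set.

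## I. Introduction

Model predictive control (MPC) selects each input by optimizing a predicted trajectory. Terminal conditions are not needed for stability if the horizon is long and the cost satisfies controllability and detectability conditions [2], [3]. With an inexact model, convergence to the set point persists if the model error is small in proportion to the distance from that point [4]–[6]. Kernel methods are attractive here because such bounds can be proved for them [4], [7].

Bold, Schimperna, Worthmann and Köhler [1] developed this theory for input/output models. They interpolate the next output as a function of $d$ past and present signal values, with the equilibrium among the data. Their guarantee requires a kernel whose reproducing kernel Hilbert space (RKHS) is a Sobolev space of order $s>d/2+1$. However, the interpolants converge uniformly for every $s>d/2$, and the widely used Laplace kernel has $s=(d+1)/2$. We ask whether the closed loop needs the additional order.

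For smooth, cost controllable plants in the setting of Section II, the answer is as follows.

| Order $s$ | Matérn kernels | Arbitrary kernels of order $s$ |
|---|---|---|
| $d/2<s<(d+1)/2$ | can fail (Theorem 1) | can fail (Theorem 1) |
| $(d+1)/2\le s\le d/2+1$ | stabilize (Theorem 3) | can fail (Theorem 2) |
| $s>d/2+1$ | stabilize [1] | stabilize [1] |

"Stabilize" refers to sufficiently long horizons and sufficiently dense data. "Can fail" means that a fixed kernel and a fixed analytic plant give an unstable equilibrium for every horizon and almost every data set of any size. In these cases, the linearization of the MPC law depends on the kernel alone and carries no information about the plant.

Kuntz and Rawlings [5] showed by example that nonsmooth dynamics can destroy stability under small mismatch. Our plants are analytic, and the singularity is created by the learning method. The positive result is a form of superconvergence, where a target is approximated better because it is smoother than the kernel. The general theory [8] measures errors in norms no stronger than the RKHS norm and involves boundary conditions on the target. It already shows that equivalent kernels can behave differently. Estimates in stronger norms [9] depend on the separation of the data. We need neither boundary conditions nor separation.

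The idea of testing with a weight centered at one point comes from the weighted positivity method for higher-order elliptic operators, see Mayboroda and Maz'ya [10] and Eilertsen [11]. For odd $d$, the gradient bound of [10] is a scale-invariant relative of our bound for the Laplace kernel. We prove the required inequality for Matérn kernels directly.

Section II describes the controller, and Section III contains the lower bounds. Sections IV and V prove the matching positive result. Examples and conclusions follow in Sections VI and VII.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb R)$. We write $H^s=H^s(\mathbb R^d)$. A function on a subset of $\mathbb R^d$ belongs to $H^s$ if each component has an extension in $H^s$. Positive constants $c,C$ may change from line to line.

## II. Problem formulation and MPC algorithm

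As in [1], the plant has outputs in $\mathbb R^p$, inputs in $\mathbb R^m$ and lag $\nu$:
$$
y(k+1)=F_y(x(k),u(k)),\quad x(k)=\big(y(k),\dots,y(k-\nu+1),u(k-1),\dots,u(k-\nu+1)\big).
$$
Its state-space form is $x^+=F_x(x,u)$. The regressor $\xi=(x,u)$ has dimension $d=\nu(p+m)\ge2$. The following is assumed throughout.

**Assumption 1.** The sets $\mathbb Y\subset\mathbb R^p$ and $\mathbb U\subset\mathbb R^m$ are compact convex neighborhoods of the origin. With $\Omega=\mathbb Y^\nu\times\mathbb U^{\nu-1}$ and $\Xi=\Omega\times\mathbb U$, the map $F_y:\Xi\to\operatorname{int}\mathbb Y$ is Lipschitz, and $F_y(0)=0$.

A positive definite kernel $\mathsf k$ on $\mathbb R^d$ has *order* $s=d/2+\tau$, $\tau>0$, if its RKHS is $H^s$ with an equivalent norm. The *Matérn kernel* with smoothness $\tau$ and scaling matrix $M\succ0$ is $\mathsf k_{\tau,M}(\xi,\zeta)=\kappa_\tau(M^{1/2}(\xi-\zeta))$, where
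$$
\kappa_\tau(\xi)=\frac1{\Gamma(\tau)}\int_0^\infty e^{-t\|\xi\|^2}\,t^{-\tau-1}e^{-1/t}\,dt. \tag{1}
$$
The function $\kappa_\tau$ is analytic away from the origin, and $\kappa_{1/2}(\xi)=e^{-2\|\xi\|}$. Its Fourier transform is a multiple of $(4+\|\omega\|^2)^{-s}$, so the kernel has order $s$ [12]. As $\xi\to0$,
$$
1-\kappa_\tau(\xi)\sim c_\tau\|\xi\|^{2\tau}\ \ (\tau<1),\qquad 1-\kappa_1(\xi)\sim 2\|\xi\|^2\log(1/\|\xi\|), \tag{2}
$$
with $c_\tau>0$.

A *data set* $\mathcal X=\{\xi_1,\dots,\xi_D\}\subset\Xi$ consists of distinct points with $\xi_1=0$. Its fill distance is $h_{\mathcal X}=\max_{\xi\in\Xi}\min_i\|\xi-\xi_i\|$. "Almost every data set" means Lebesgue-almost every $(\xi_2,\dots,\xi_D)$, for each $D\ge2$.

Let $K_{\mathcal X}=(\mathsf k(\xi_i,\xi_j))_{i,j}$ and $\mathsf k_{\mathcal X}(\xi)=(\mathsf k(\xi,\xi_i))_i$, and let $f_{\mathcal X}$ have rows $f(\xi_i)^\top$. The interpolant and the power function are
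$$
I_{\mathcal X}f(\xi)=f_{\mathcal X}^\top K_{\mathcal X}^{-1}\mathsf k_{\mathcal X}(\xi),\qquad P_{\mathcal X}(\xi)^2=\mathsf k(\xi,\xi)-\mathsf k_{\mathcal X}(\xi)^\top K_{\mathcal X}^{-1}\mathsf k_{\mathcal X}(\xi).
$$
The surrogate $F_y^\varepsilon=I_{\mathcal X}F_y$ is continuous on $\mathbb R^d$ and vanishes at the origin.

The controller is Algorithm 1 of [1]. Given $Q,R\succ0$ and the current state $x$, it minimizes
$$
J_N^\varepsilon(x,\mathbf u)=\sum_{k=0}^{N-1}\ell(y(k+1),u(k)),\qquad \ell(y,u)=\|y\|_Q^2+\|u\|_R^2,
$$
over $\mathbf u\in\mathbb U^N$, with outputs predicted by $F_y^\varepsilon$. The first element $\mu_N^\varepsilon(x)$ of a global minimizer is applied to the plant. All results hold for every choice of minimizer. We write $J_N$ and $V_N$ for the cost and optimal value under the true dynamics.

## III. Instability analysis

**Assumption 2.** $F_y$ is real analytic on $\operatorname{int}\Xi$ and not identically zero.

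In both constructions below, the surrogate contains one term that is singular at the equilibrium. We first show that its coefficient almost never vanishes.

**Proposition 1.** Let Assumption 2 hold and $\mathsf k=\mathsf k_{\tau,M}$ with $\tau\le1$. Let $g:\operatorname{int}\Xi\to\mathbb R$ be analytic away from the origin and not a multiple of $\mathsf k(\cdot,0)$. Then
$$
b(\mathcal X):=(F_y)_{\mathcal X}^\top K_{\mathcal X}^{-1}g_{\mathcal X}\ne0
$$
for almost every data set.

*Proof.* The tuples of distinct nonzero points of $\operatorname{int}\Xi$ form a connected open set, since only subspaces of codimension $d\ge2$ are removed from a convex set. The function $b$ is analytic there. It therefore suffices to find one tuple with $b\neq0$ for each $D$.

The Schur complement formula gives
$$
b(\mathcal X\cup\{\zeta\})=b(\mathcal X)+\frac{(g-I_{\mathcal X}g)(\zeta)\,(F_y-I_{\mathcal X}F_y)(\zeta)}{P_{\mathcal X}(\zeta)^2}. \tag{3}
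$$
For $\mathcal X=\{0\}$ we have $b(\mathcal X)=0$, and the numerator is a product of two nonzero analytic functions. This settles $D=2$.

Now suppose that $D\ge2$ and $b(\mathcal X)\ne0$, and let $\zeta\to\xi_2$. Put $r=\|\zeta-\xi_2\|$ and $\rho=1-\mathsf k(\zeta,\xi_2)$. By (2), $\rho+r=o(\sqrt\rho)$. The vector $\Delta=\mathsf k_{\mathcal X}(\zeta)-\mathsf k_{\mathcal X}(\xi_2)$ has second entry $-\rho$, and its other entries are $O(r)$. Hence
$$
P_{\mathcal X}(\zeta)^2=2\rho-\Delta^\top K_{\mathcal X}^{-1}\Delta=(2+o(1))\rho .
$$
Both factors in the numerator of (3) are $O(\rho+r)$. Thus $b(\mathcal X\cup\{\zeta\})\to b(\mathcal X)\neq0$, which completes the induction. ∎

For rough Matérn kernels, the singular term is the kernel centered at the equilibrium. Partition $M$ according to $\xi=(x,u)$.

**Theorem 1.** Let Assumption 2 hold, let $\mathsf k=\mathsf k_{\tau,M}$ with $\tau<1/2$, and put $\Theta=-M_{uu}^{-1}M_{ux}$. Then, for almost every data set and all $N\ge1$ and $Q,R\succ0$,
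$$
\mu_N^\varepsilon(x)=\Theta x+o(\|x\|)\qquad\text{as }x\to0. \tag{4}
$$

*Proof.* Apply Proposition 1 to the indicator function $g$ of $\{0\}$. Then $b(\mathcal X)$ is the coefficient of $\mathsf k(\cdot,0)$ in $F_y^\varepsilon$. The remaining terms are smooth near the origin, so (2) yields
$$
F_y^\varepsilon(\xi)=(\beta+o(1))\|\xi\|_M^{\vartheta},\qquad \vartheta=2\tau<1,\quad\beta=-c_\tau b(\mathcal X)\ne0. \tag{5}
$$
With the Schur complement $S\succ0$ of $M_{uu}$,
$$
\|\xi\|_M^2=\|x\|_S^2+\|u-\Theta x\|_{M_{uu}}^2. \tag{6}
$$

Let $x\to0$. The prediction generated by $u(k)=\Theta x(k)$ is eventually admissible, and its cost tends to zero. The optimal cost then tends to zero as well. Consequently, the regressors $\xi(0),\dots,\xi(N-1)$ tend to zero along both predictions.

Along either prediction, (5) gives $\|\xi(k)\|=o(\|y(k+1)\|)$. All entries of $x(k+1)$ other than $y(k+1)$ are entries of $\xi(k)$. Therefore
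$$
\|x(k+1)\|_S=(\bar\beta+o(1))\|\xi(k)\|_M^\vartheta,\qquad \bar\beta=\|(\beta,0,\dots,0)\|_S>0.
$$
By (6), $\|\xi(k)\|_M\ge\|x(k)\|_S$. Iterating along the optimal prediction gives
$$
J_N^\varepsilon(x,\mathbf u^\star)\ge\|y(N)\|_Q^2\ge(\beta_N+o(1))\,\|(x,\mu_N^\varepsilon(x))\|_M^{2\vartheta^N},
$$
where $\beta_N=\|\beta\|_Q^2\,\bar\beta^{\,2(\vartheta+\dots+\vartheta^{N-1})}$.

For $u(k)=\Theta x(k)$, we have $\|\xi(k)\|_M=\|x(k)\|_S$, and all other cost terms are $o(\|y(N)\|^2)$. This prediction thus costs $(\beta_N+o(1))\|x\|_S^{2\vartheta^N}$. Optimality implies $\|(x,\mu_N^\varepsilon(x))\|_M\le(1+o(1))\|x\|_S$, and (6) gives (4). ∎

For diagonal $M$, the gain is zero, so the controller is inactive to first order. Any other gain $\Theta$ is obtained from $\|\xi\|_M^2=\|x\|^2+\|u-\Theta x\|^2$.

Next, we treat the remaining orders up to and including $d/2+1$. Let $m=1$, fix a row vector $\Theta$, and choose $r_0>e\max_\Xi\|\xi\|$. Define
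$$
g(\xi)=\chi(\xi)\,(u-\Theta x)\log\log(r_0/\|\xi\|),\qquad g(0)=0,
$$
where $\chi$ is a smooth radial cutoff that equals one on $\Xi$ and is supported in $\{\|\xi\|<r_0\}$.

This function belongs to $H^{d/2+1}$. For even $d$, its derivatives of order $d/2+1\ge2$ are $O(\|\xi\|^{-d/2}/\log(1/\|\xi\|))$ near the origin, which is square integrable. For odd $d$, it is the trace of the same function in dimension $d+1$.

**Theorem 2.** Let $m=1$, $\tau\in[1/2,1]$ and $\delta>0$. The kernel
$$
\tilde{\mathsf k}(\xi,\zeta)=\mathsf k_{\tau,I}(\xi,\zeta)+\delta g(\xi)g(\zeta) \tag{7}
$$
has order $d/2+\tau$. Under Assumption 2, the MPC law based on $\tilde{\mathsf k}$ satisfies (4) for almost every data set and all $N\ge1$ and $Q,R\succ0$.

*Proof.* Since $g$ lies in the RKHS of $\mathsf k=\mathsf k_{\tau,I}$, we have $\mathsf k\preceq\tilde{\mathsf k}\preceq(1+C\delta)\mathsf k$ as positive definite kernels. Hence the two RKHS norms are equivalent.

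Let $K_{\mathcal X}$ be the kernel matrix of $\mathsf k$. The Sherman–Morrison formula gives
$$
F_y^\varepsilon=\sum_i\alpha_i\mathsf k(\cdot,\xi_i)+\beta g,\qquad\beta=\frac{\delta\, b(\mathcal X)}{1+\delta g_{\mathcal X}^\top K_{\mathcal X}^{-1}g_{\mathcal X}},
$$
with some $\alpha_i\in\mathbb R^p$. By Proposition 1, $\beta\neq0$ for almost every data set. The sum vanishes at the origin, and it is $O(\|\xi\|)$ because $\tau\ge1/2$.

For small $x$, the prediction with $u(k)=\Theta x(k)$ is admissible. Since $g$ vanishes along it, its cost is $O(\|x\|^2)$. The optimal first input and first predicted output are therefore $O(\|x\|)$. It follows that $g(x,\mu_N^\varepsilon(x))=O(\|x\|)$. The double logarithm in $g$ diverges, which proves (4). ∎

**Corollary 1.** Whenever (4) holds under Assumption 2 and $A_\Theta=\partial_xF_x(0)+\partial_uF_x(0)\Theta$ has spectral radius greater than one, the origin is unstable for the closed loop.

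*Proof.* The closed loop is $x^+=A_\Theta x+o(\|x\|)$, and Chetaev's argument applies without continuity of the remainder. Choose $r>1$ below the spectral radius and different from all eigenvalue moduli. Solving Lyapunov equations on the stable and unstable subspaces of $A_\Theta/r$ gives a quadratic form $q$ that is positive somewhere and satisfies $q(A_\Theta x)\ge r^2q(x)+c\|x\|^2$. Then $q(x^+)\ge r^2q(x)$ on a ball around the origin. Every solution with $q(x(0))>0$ leaves that ball. ∎

## IV. Kernel interpolation: Proportional error bounds

We now show that the unperturbed Matérn kernels with $\tau\in[1/2,1]$ do satisfy a proportional error bound. The power function estimate of [1] cannot give this, since $P_{\mathcal X}(\xi)/\|\xi\|$ is unbounded near the origin. Instead, we use a weighted inequality, which reduces to a one-dimensional statement.

For $l\in\mathbb N_0$, let $w_l(t)=t^{l-\tau-1}e^{-1/t}$. Call a finite real sum $G(t)=\sum_ic_ie^{-q_it}$ with $q_i\ge0$ *$l$-admissible* if

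- $l=0$ and $\int_0^\infty Gw_0\,dt=0$, or
- $l\ge1$ and all $q_i$ are positive.

Given a density $\psi\ge0$ on $(0,\infty)$, define
$$
\phi(\xi)=\int_0^\infty(1-e^{-h\|\xi\|^2})\psi(h)\,dh,\qquad AG(t)=\int_0^\infty\big(G(t)-G(t+h)\big)\psi(h)\,dh.
$$

**Proposition 2.** Let $\tau\in[1/2,1]$ and $\sigma>1$. There are $\psi$ and $c,C>0$ such that
$$
\phi(\xi)(1-\kappa_\tau(\xi))\le C\|\xi\|^2\qquad\text{for all }\xi, \tag{8}
$$
and, for all $l$ and all $l$-admissible $G$,
$$
\mathcal Q:=\int_0^\infty G\,(AG)\,w_l\,dt\ \ge\ c\int_1^\infty G^2\,t^{l-\sigma-1}\,dt. \tag{9}
$$

*Proof.* **Case $\tau<1$.** Put $a=1-\tau\in(0,1/2]$ and $\psi(h)=h^{-1-a}$. Then $\phi$ is a multiple of $\|\xi\|^{2a}$. By (1), $1-\kappa_\tau(\xi)\le C\|\xi\|^{2\tau}$, which proves (8).

Insert $G=\sum_{j\ge0}p_jG$, with $p_j(t)=e^{-1/t}t^{-j}/j!$, into $AG$. The partial sums of the $p_j$ lie in $[0,1]$ and have derivatives in $[0,t^{-2}]$. Applying $A$ to the partial sums of $\sum_jp_jG$ thus gives $O(1+t^{-2})$ uniformly, and dominated convergence permits termwise integration. Substituting $t=e^z$ and $t+h=te^r$ gives $\mathcal Q=\sum_j\mathcal Q_j/j!$, where
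$$
\mathcal Q_j=\int_0^\infty\Big(\|\gamma_j\|_2^2-e^{-(l+j-1)r/2}R_j(r)\Big)n(r)\,dr,\qquad n(r)=e^{-ar}(1-e^{-r})^{-1-a},
$$
$$
\gamma_j(z)=t^{(l-j-1)/2}e^{-1/t}G(t),\qquad R_j(r)=\int_{\mathbb R}\gamma_j(z)\gamma_j(z+r)\,dz.
$$
The integrals converge absolutely because $\gamma_j$ and $\gamma_j'$ are $O(e^{-|z|/2})$. We distinguish three situations.

*(i) $l+j\ge2$.* Cauchy–Schwarz gives $\mathcal Q_j\ge c_*\|\gamma_j\|_2^2$ with $c_*=\int_0^\infty(1-e^{-r/2})n(r)\,dr>0$.

*(ii) $l+j=1$.* Here $\mathcal Q_j=\frac12\int_0^\infty\|\gamma_j-\gamma_j(\cdot-r)\|_2^2\,n(r)\,dr\ge0$.

*(iii) $l=j=0$.* Put $\eta=1/2-a\ge0$ and $H(z)=\int_{-\infty}^ze^{\eta(z-z')}\gamma_0(z')\,dz'$. Admissibility says that $\int_{\mathbb R} e^{-\eta z}\gamma_0\,dz=0$, so $H=O(e^{-|z|/2})$ at both ends. Since $\gamma_0=H'-\eta H$,
$$
\int_0^\infty e^{\eta r}R_0(r)\,dr=\int_{\mathbb R}\gamma_0H\,dz=-\eta\|H\|_2^2\le0.
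$$
This sign is where $\tau\ge1/2$ is essential. Split $n(r)=e^{-ar}+n_1(r)$, where $n_1\ge0$, and apply Cauchy–Schwarz to the second part:
$$
\mathcal Q_0\ge\Big(\frac1a-\int_0^\infty(e^{r/2}-1)n_1(r)\,dr\Big)\|\gamma_0\|_2^2.
$$
Substitute $\theta=e^{-r}$ and use $1-(1-\theta)^{1+a}\le(1+a)\theta$. The last integral is then at most $(1+a)\mathcal J(a)$, where
$$
\mathcal J(a)=\int_0^1\Big(\frac\theta{1-\theta}\Big)^a\frac{d\theta}{\sqrt\theta\,(1+\sqrt\theta)}.
$$
This function is convex, with $\mathcal J(0)=2\log2<7/5$ and $\mathcal J(1/2)=\pi-2<6/5$. Hence $a\mathcal J(a)\le a(7-2a)/5\le3/5$. As $1+a\le3/2$, we obtain $\mathcal Q_0\ge\|\gamma_0\|_2^2/(10a)$.

All $\mathcal Q_j$ are therefore nonnegative. The integral on the right of (9) is at most $e^2Z^2$, where
$$
Z^2=\int_0^\infty\gamma_0(z)^2e^{-(\sigma-1)z}\,dz.
$$
For $l\ne1$, (i) or (iii) gives $Z^2\le C\mathcal Q$, uniformly in $l$.

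For $l=1$, (ii) provides $r\in[1,2]$ with $\|\gamma_0-\gamma_0(\cdot-r)\|_2^2\le C\mathcal Q$. Moreover, (i) gives $\int_{-\infty}^0\gamma_0^2\le\|\gamma_1\|_2^2\le C\mathcal Q$. The triangle inequality yields
$$
Z\le\|\gamma_0-\gamma_0(\cdot-r)\|_2+\Big(\int_{-\infty}^0\gamma_0^2\Big)^{1/2}+e^{-(\sigma-1)/2}Z,
$$
so again $Z^2\le C\mathcal Q$. This proves (9).

**Case $\tau=1$.** For a parameter $L\ge4$, put
$$
\Lambda(t)=\frac1{L+\log(1+t)},\qquad\psi(t)=-\Lambda'(t)=\frac{\Lambda(t)^2}{1+t}.
$$
In this case, the constants $C$ are independent of $L$ and $l$. For $h\le t$ we have $\Lambda(t)\le\Lambda(h)\le(t/h)^{1/4}\Lambda(t)$. Together with $|\psi'(t)|\le2\Lambda(t)^2/t^2$, this gives
$$
\int_0^th\psi(h)\,dh\le2\Lambda(t)^2,\qquad 0\le\psi(r-t)-\psi(r)\le\frac{Ct\Lambda(r)^2}{r^2}\quad(r>2t). \tag{10}
$$
Differentiating and using $\log(1+t)\ge t/(1+t)$ shows that
$$
\int_0^tw_1\le e^{-1/t}\log(1+t). \tag{11}
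$$
Split the integrals for $\phi$ and $1-\kappa_1$ at $T=\|\xi\|^{-2}$. By (10) and (11), $\phi(\xi)\le2\Lambda(T)$ and $1-\kappa_1(\xi)\le(1+\log(1+T))/T$. This proves (8).

Write $w=w_l$ and $\mathcal Q=\Lambda(0)\int G^2w-S_1-S_2$. Here $S_1$ and $S_2$ are the integrals of $G(t)G(r)w(t)\psi(r-t)$ over $t<r\le2t$ and $r>2t$, respectively.

Since $t^2w(t)$ increases, $w(r-h)\le(1+6h/r)w(r)$ for $h\le r/2$. Using $2G(t)G(r)\le G(t)^2+G(r)^2$ and (10), we get $S_1\le\int G^2w\,(\Lambda(0)-\Lambda+6\Lambda^2)$. Thus
$$
\mathcal Q\ge\int G^2w\,(\Lambda-6\Lambda^2)-S_2. \tag{12}
$$

For $l\ge1$, both $tw(t)$ and $w/w_1$ are nondecreasing. Hence (10) and (11) imply
$$
\int_0^{r/2}w(t)\psi(r-t)\,dt\le w(r)\Lambda(r)^2\big(\log(1+r)+C\big)=w(r)\big(\Lambda(r)-(L-C)\Lambda(r)^2\big).
$$
Also $\int_{2t}^\infty\psi(r-t)\,dr=\Lambda(t)$. Bounding $G(t)G(r)$ as before, we obtain $\mathcal Q\ge(L/2-C)\int G^2w\Lambda^2$.

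For $l=0$, admissibility allows us to write $S_2=\iint G(t)G(r)w(t)\Psi(t,r)\,dt\,dr$ with
$$
\Psi(t,r)=\psi(r-t)\mathbf 1_{r>2t}-\psi(r)\mathbf 1_{r\ge1}.
$$
As a quadratic form in $G\sqrt{tw\Lambda}\in L^2(dt/t)$, it has the kernel
$$
\tilde\Psi(t,r)=\Psi(t,r)\Big(\frac{t\,r\,w(t)}{w(r)\Lambda(t)\Lambda(r)}\Big)^{1/2}.
$$
This kernel vanishes outside the following three regions.

- If $r>2t$ and $r\ge1$, then $w(t)/w(r)\le(r/t)^2$, and (10) gives $|\tilde\Psi|\le CL^{-1}(t/r)^{1/2}$.
- If $2t<r<1$, then $\Psi\le L^{-2}$, $w(t)\le2w(r)$ and $\Lambda\ge1/(2L)$. The same bound follows.
- If $1\le r\le2t$, then $|\Psi|\le\Lambda(r)^2/r$ and $w(t)/w(r)\le e(r/t)^2$. Thus $|\tilde\Psi|\le CL^{-1}(r/t)^{1/4}$.

Altogether, $|\tilde\Psi|\le CL^{-1}\min\{t/r,r/t\}^{1/4}$. Young's convolution inequality in the variable $\log t$ gives $|S_2|\le CL^{-1}\int G^2w\Lambda$, which we insert into (12).

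Fixing $L$ large enough, we conclude that $\mathcal Q\ge\int G^2w_l\Lambda^2$ for every $l$. Since $\Lambda(t)^2\ge ct^{1-\sigma}$ for $t\ge1$, (9) follows. ∎

We can now prove the error bound required in [1, Assumption 1].

**Proposition 3.** Let $\mathsf k=\mathsf k_{\tau,M}$ with $\tau\in[1/2,1]$, and let $f\in H^{d/2+\sigma}$ with $\sigma>1$. For every $\varepsilon>0$ there is $h_0>0$ such that all data sets with $h_{\mathcal X}\le h_0$ satisfy
$$
\|f(\xi)-I_{\mathcal X}f(\xi)\|\le\varepsilon\|\xi\|\qquad\text{for all }\xi\in\Xi. \tag{13}
$$

*Proof.* We only use that $\Xi$ is a compact convex neighborhood of the origin. After a linear change of variables, we may therefore take $M=I$. We may also assume that $f$ is scalar and $\sigma\le3/2$.

For finitely supported signed measures, let $\langle\lambda,\lambda'\rangle_\tau=\lambda(\kappa_\tau*\lambda')$. The associated norm $|\cdot|_\tau$ is equivalent to that of $H^{-d/2-\tau}$. Let $\lambda=\sum_i\lambda_i\delta_{\zeta_i}$ be the error functional $f\mapsto(f-I_{\mathcal X}f)(\xi)$, which has mass one at $\xi\notin\mathcal X$ and all other masses on $\mathcal X$. The function $\kappa_\tau*\lambda$ vanishes on $\mathcal X$ and equals $P_{\mathcal X}(\xi)^2$ at $\xi$. Consequently, every weight $\varphi$ satisfies
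$$
\langle\varphi\lambda,\lambda\rangle_\tau=\varphi(\xi)P_{\mathcal X}(\xi)^2. \tag{14}
$$

*Step 1: a bound that is uniform in the data.* For multi-indices $\alpha$, define
$$
G_\alpha(t)=\Big(\frac{2^{|\alpha|}}{\alpha!}\Big)^{1/2}\sum_i\lambda_i\zeta_i^\alpha e^{-t\|\zeta_i\|^2}.
$$
Each $G_\alpha$ is $|\alpha|$-admissible. For $\alpha=0$, this is the identity $(\kappa_\tau*\lambda)(0)=0$, which holds because $0\in\mathcal X$. Expanding $e^{2t\zeta_i^\top\zeta_j}$ gives
$$
E(t):=\sum_{i,j}\lambda_i\lambda_je^{-t\|\zeta_i-\zeta_j\|^2}=\sum_\alpha t^{|\alpha|}G_\alpha(t)^2.
$$
For each pair $(i,j)$, the absolute values of the terms in this expansion sum to at most $|\lambda_i\lambda_j|$, so it can be integrated termwise. Replacing $\lambda$ by $\phi\lambda$ replaces $G_\alpha$ by $AG_\alpha$. Hence (1) and (9) yield
$$
\langle\phi\lambda,\lambda\rangle_\tau=\frac1{\Gamma(\tau)}\sum_\alpha\int_0^\infty G_\alpha(AG_\alpha)w_{|\alpha|}\,dt\ge c\int_1^\infty E(t)t^{-\sigma-1}dt\ge c|\lambda|_\sigma^2.
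$$
For the last inequality, the Fourier transform shows that $t^{d/2}E(t)$ is nondecreasing. The part $t<1$ of the integral for $|\lambda|_\sigma^2$ is thus at most $CE(1)$, which is controlled by the part $t>1$.

Since $0\in\mathcal X$, we have $P_{\mathcal X}(\xi)^2\le2(1-\kappa_\tau(\xi))$. Now (8) and (14) give
$$
|\lambda|_\sigma\le C\|\xi\|, \tag{15}
$$
with $C$ independent of $\mathcal X$ and $\xi$.

*Step 2: convergence.* Suppose the claim fails. Then there are data sets $\mathcal X_j$ with $h_{\mathcal X_j}\to0$ and points $\bar\xi_j\in\Xi\setminus\mathcal X_j$ whose error functionals, divided by $\|\bar\xi_j\|$, give measures $T_j$ with $|T_j(f)|>\varepsilon$. By (15), a subsequence converges weakly in $H^{-d/2-\sigma}$ to some $T$ supported in $\Xi$. We obtain a contradiction by showing that $T=0$.

Let $s=d/2+\tau$. Since $\sigma\le\tau+1$, the $T_j$ are bounded in $H^{-s-1}$. Thus $v_j=\kappa_\tau*T_j$ converges weakly to $v=\kappa_\tau*T$ in $H^{s-1}\subset L^2$.

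Let $\pi_1,\dots,\pi_d$ be the coordinate functions. The identity $2\zeta^\top\zeta'=\|\zeta\|^2+\|\zeta'\|^2-\|\zeta-\zeta'\|^2$ and (14) imply
$$
\sum_i|\pi_iT_j|_\tau^2=P_{\mathcal X_j}(\bar\xi_j)^2-\tfrac12T_j\big((\|\cdot\|^2\kappa_\tau)*T_j\big).
$$
This is bounded, because $P_{\mathcal X_j}\le1$ and the Fourier transform of $\|\cdot\|^2\kappa_\tau$ is $O((1+\|\omega\|)^{-2s-2})$. The Fourier transform of $\pi_i\kappa_\tau$ is $O((1+\|\omega\|)^{-2s-1})$, so
$$
\pi_iv_j=\kappa_\tau*(\pi_iT_j)+(\pi_i\kappa_\tau)*T_j
$$
is bounded in $H^s$. As $s>d/2$, these functions are equicontinuous. They vanish on $\mathcal X_j$ and hence tend to zero uniformly on $\Xi$.

It follows that $\pi_iv\in H^s$ for all $i$ and that $v=0$ almost everywhere on $\Xi$. Since $v=\sum_i(\pi_i/\|\cdot\|^2)\pi_iv$ vanishes near the origin, we get $v\in H^s$ and thus $T\in H^{-s}$.

For $0<\theta<1$, the function $v(\theta\,\cdot)$ vanishes on $\theta^{-1}\Xi$, which is a neighborhood of $\Xi$ by convexity. Hence $T(v(\theta\,\cdot))=0$. Dilation is strongly continuous in $H^s$, so letting $\theta\uparrow1$ gives $|T|_\tau^2=T(v)=0$. ∎

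## V. Stability analysis

**Assumption 3 (Cost controllability).** There is $B\ge0$ with $V_N(x)\le B\|x\|^2$ for all $x\in\Omega$ and $N\ge1$.

We use the storage function of [3, Remark 3] and [1, Proposition 1],
$$
W(x(k))=\sum_{i=0}^{\nu-1}\tfrac{\nu-i}\nu\|y(k-i)\|_Q^2+\sum_{i=1}^{\nu-1}\tfrac{\nu-i+1}\nu\|u(k-i)\|_R^2.
$$
It is positive definite, and comparing coefficients gives
$$
W(x^+)\le(1-1/\nu)W(x)+\ell(y^+,u). \tag{16}
$$
The stability theorem of [1] also assumes uniformly Lipschitz surrogates, which Proposition 3 does not assert. We avoid this assumption by applying the Lyapunov argument of [2] to the value function of the true plant.

**Theorem 3.** Let Assumption 3 hold and $\mathsf k=\mathsf k_{\tau,M}$ with $\tau\ge1/2$. Let $F_y\in H^{d/2+\sigma}$, where $\sigma>1$ and $\sigma\ge\tau$. Then there is $N_0$, depending only on $B,\nu,Q,R$, with the following property. For each $N\ge N_0$ there is $h_0>0$ such that the origin is exponentially stable on $\Omega$ for every data set with $h_{\mathcal X}\le h_0$.

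*Proof.* For any $\varepsilon\in(0,1]$, sufficiently dense data give (13) with $f=F_y$. For $\tau\le1$, this is Proposition 3. For $\tau>1$, it is the bound of [1, Section IV]. In that range it holds for every kernel of order $s$, because the residuals are bounded in $H^s$, hence precompact in $C^1(\Xi)$, and vanish on $\mathcal X\ni0$. By Assumption 1, the surrogate leaves $\Omega$ invariant if $\varepsilon$ is small.

Below, $C$ depends only on $B,\nu,Q,R$. The constants $C_N$ may also depend on $N$ and the plant, but not on the data.

Sum (16) along a true optimal trajectory of length $N-1$. This gives
$$
\sum_{k=0}^{N-1}W(x(k))\le\nu\big(W(x)+V_{N-1}(x)\big),
$$
so $\|x(k)\|^2\le C\|x\|^2/N$ for some $k\le N-1$. Following the trajectory up to that time and then using Assumption 3 yields
$$
V_N(x)\le V_{N-1}(x)+C\|x\|^2/N. \tag{17}
$$

For a common input sequence $\mathbf u$, the true and predicted states satisfy
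$$
\|x(k+1)-x^\varepsilon(k+1)\|\le L_{F_x}\|x(k)-x^\varepsilon(k)\|+\varepsilon\|(x^\varepsilon(k),u(k))\|,
$$
where $L_{F_x}$ is a Lipschitz constant of $F_x$. By induction, both trajectories are bounded by $C_N(\|x\|+\|\mathbf u\|)$, and their difference is at most $\varepsilon C_N(\|x\|+\|\mathbf u\|)$. Hence
$$
|J_N^\varepsilon(x,\mathbf u)-J_N(x,\mathbf u)|\le\varepsilon C_N(\|x\|^2+\|\mathbf u\|^2).
$$
Comparison with $\mathbf u=0$ shows that minimizers of both costs satisfy $\|\mathbf u\|\le C_N\|x\|$. For the MPC minimizer $\mathbf u^\star$, its first input $u$ and the true successor $x^+$, we conclude that
$$
\ell(y^+,u)+V_{N-1}(x^+)\le J_N(x,\mathbf u^\star)\le V_N(x)+\varepsilon C_N\|x\|^2. \tag{18}
$$

If $\varepsilon C_N\le1$, then (16) and (18) give $\|x^+\|^2\le C\|x\|^2$. Combining (16)–(18), the function $Y_N=V_N+W$ satisfies
$$
Y_N(x^+)\le Y_N(x)-W(x)/\nu+(C/N+\varepsilon C_N)\|x\|^2.
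$$
Choose first $N_0$ and then, for given $N\ge N_0$, the accuracy $\varepsilon$ so that the last term is at most $W(x)/(2\nu)$. Since $W\le Y_N\le CW$, exponential stability follows. ∎

## VI. Examples

Let $\nu=p=m=1$, so that $d=2$, and let $\mathbb Y=[-1,1]$. Draw $\xi_2,\xi_3,\dots$ independently and uniformly from $\Xi$. The following statements hold with probability one.

**An unstable plant.** Let $\mathbb U=[-2,2]$ and
$$
y^+=\tanh(2y+u).
$$
The input $u=-2y$ verifies Assumption 3 with $B=4R$, and the plant belongs to every $H^s$. Use the isotropic kernel $\mathsf k_{\tau,I}$.

- If $\tau\ge1/2$, each horizon $N\ge N_0$ gives exponential stability for all sufficiently large $D$.
- If $\tau<1/2$, the closed loop is $y^+=2y+o(|y|)$, and hence unstable, for all $D\ge2$ and all $N$.

Thus the Matérn threshold is exactly $s=(d+1)/2$, and the Laplace kernel attains it.

**A stable linear plant.** Let $\mathbb U=[-1,1]$ and
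$$
y^+=u/2.
$$
The zero input reaches the origin in one step, so $B=0$. Take $\Theta=4$. For each $s\in(1,2]$, Theorem 1 or Theorem 2 provides a kernel of order $s$ whose closed loop is $y^+=2y+o(|y|)$ for all $D\ge2$ and all $N$. Thus the condition $s>d/2+1$ of [1] cannot be relaxed, even to equality.

For $s\in[3/2,2]$, the kernel (7) with $\delta=0$ stabilizes this plant given long horizons and dense data, whereas every $\delta>0$ destabilizes it. In this range, the Sobolev order of the kernel does not decide stability.

## VII. Conclusions

For MPC based on kernel interpolation of input/output data, $s>d/2+1$ is the best possible condition if the kernel is specified only by its Sobolev order. For Matérn kernels, it can be lowered to $s\ge(d+1)/2$ and no further. Where these conditions fail, the kernel can determine the local feedback gain, regardless of the horizon and the number of generic samples.

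The lower bounds concern exact interpolation with the equilibrium among the data. They are local, and the neighborhood on which (4) is informative depends on the data. Its size, a convergence rate in Proposition 3, and the behavior of other translation-invariant kernels between the two thresholds remain open.
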